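# Which Smooth Densities Can Adaptive Partitioning Estimate Well?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider density estimators that are piecewise constant on binary partitions of the $p$-dimensional cube. Liu and Wong expressed the convergence rates of such estimators through an approximation index $r$, and asked which densities can be estimated at a rate that does not deteriorate with $p$. We answer this question for densities with a continuously differentiable square root. Let $s\ge1$ be the largest number of partial derivatives that are nonzero at a single point. Then $r$ lies between $2/(s(s+1))$ and $1/s$, and every value in this range occurs. If the square root has $s$ continuous derivatives, then $r=1/s$, whereas smoothness below $(s+1)/2$ does not suffice. The constants in the upper bounds do not depend on $p$. With $s$ derivatives, the posterior distribution concentrates at exactly the rate $(\log n/n)^{1/(s+2)}$, and its partitions select the relevant variables locally.

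*MSC:* Primary 62G20; secondary 62G07, 41A63.

*Keywords:* density estimation, adaptive partitioning, posterior concentration rate, nonlinear approximation, local sparsity.

## 1. Introduction

This paper determines which smooth densities can be estimated by adaptive partitioning without the curse of dimensionality. A partition method cuts the sample space recursively, one coordinate at a time, and fits a histogram on the resulting cells. The data choose the cuts, so different variables can be used in different regions. Bayesian versions include the optional Pólya tree [15] and Bayesian sequential partitioning [11].

Liu and Wong [9, 10] showed that such methods converge at the rate $n^{-r/(2r+1)}$, up to logarithms, when the true density can be approximated at the rate $I^{-r}$ by histograms on binary partitions with $I$ cells. In [10] they posed two questions. Which densities are well estimated, in the sense that the rate does not deteriorate quickly with the dimension $p$? And at what rate does the posterior concentrate? Their theorem reduces both questions to the index $r$. But $r$ is defined by an optimization over all partitions, and it is not clear which property of the density it measures.

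We show that for smooth densities it measures the sparsity of the gradient. Let $s$ be the largest number of partial derivatives that are nonzero at one point. The variables involved may change from point to point, and the density may depend on all $p$ of them. If its square root has $s$ continuous derivatives, then $r=1/s$, and the posterior concentrates at exactly the rate $(\log n/n)^{1/(s+2)}$. Up to the logarithm, this is the rate of a histogram in $s$ known variables.

The role of smoothness is unexpected. Piecewise constant estimators usually gain nothing from derivatives beyond the first. Here they gain a power of $n$. With one continuous derivative, the effective dimension $1/r$ can be any number between $s$ and $s(s+1)/2$. To force it down to $s$, the number of derivatives must be of order $s$.

Earlier work gives sufficient conditions for a good index. Anisotropic smoothness classes are treated in [2, 6], and classes with sparse Haar coefficients in [7, 9]. The closest results allow the structure to vary in space. They concern the piecewise anisotropic Hölder classes of Jeong and Ročková [5], the region-wise Besov classes of Liu and Ma [8], and the piecewise sparse Besov classes of Xu, Ghosh and Tan [16]. In these works a partition into simple regions is part of the assumption. We assume no partition, and for our densities a finite one need not exist. On the negative side, Tan, Agarwal and Yu [13] proved lower bounds for trees fitted to additive functions. Pointwise sparsity of the gradient has been used as an assumption in zeroth-order optimization [14].

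Two of our ideas come from query complexity. Lemmas 3.2 and 3.4 are analytic versions of the argument that builds a decision tree by querying a maximal monomial (see [1]). The example in Section 4.2 adapts the pointer function of Göös, Pitassi and Watson [4]. The main new step is the multiscale construction in Section 3.3, which serves all resolutions with a single tree.

Section 2 states the results. Sections 3 and 4 bound the approximation error from above and from below. Section 5 derives the consequences for the posterior distribution.

## 2. Main results on approximation and posterior concentration

Let $Y_1,\dots,Y_n$ be independent observations with density $f_0$ on $\Omega=[0,1]^p$. We use the Hellinger distance $\rho(f,f_0)=\|\sqrt f-\sqrt{f_0}\|_2$, and we write $|A|$ for the volume of a set $A\subset\Omega$.

### 2.1. Densities on binary partitions

A *binary partition* of size $I$ is obtained from $\Omega$ in $I-1$ steps, each of which bisects one cell in one coordinate. There are at most $(4p)^I$ such partitions. Let $\Theta_I$ be the set of densities that are constant on the cells of one of them, so that $\Theta_I\subset\Theta_{I+1}$. Define
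$$e_I(f_0)=\min_{f\in\Theta_I}\rho(f,f_0),\qquad r(f_0)=\sup\{r\ge0: e_I(f_0)=O(I^{-r})\}.$$

### 2.2. Approximation error

For $g\in C^1(\Omega)$, define the *active set* at $x$ and the *sparsity* of $g$ by
$$S(x)=\{j:\partial_jg(x)\ne0\},\qquad s(g)=\max_{x\in\Omega}|S(x)|.$$
We apply these notions to $g=\sqrt{f_0}$. If $f_0$ is bounded away from zero, then $f_0$ and $g$ have the same smoothness and the same active sets.

Let $\kappa\ge1$ and $\ell=\lceil\kappa\rceil-1$. We write $g\in\mathcal H^\kappa(L)$ if the following two conditions hold.

- The partial derivatives of orders $1,\dots,\max(1,\ell)$ are continuous and bounded by $L$.
- Each partial derivative of order $\ell$ changes by at most $L|t|^{\kappa-\ell}$ when one coordinate moves by $t$.

Let $\mathcal H^\kappa=\bigcup_L\mathcal H^\kappa(L)$. Thus $\mathcal H^1=C^1(\Omega)$, and $C^k(\Omega)\subset\mathcal H^k$ for integers $k$. For an integer $s\ge1$, put
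$$D=\frac{s(s+1)}2,\qquad d=d(s,\kappa)=\sum_{j=1}^s\max\Big(1,\frac j\kappa\Big).$$
The number $d$ decreases from $D$ at $\kappa=1$ to $s$ at $\kappa=s$. The oscillation of $g$ on a set is its supremum minus its infimum there.

**Theorem 2.1.** *Let $g\in\mathcal H^\kappa(L)$ and $s(g)\le s$. For every $I\ge1$ there is a binary partition of size $I$ on each cell of which the oscillation of $g$ is at most*
$$C\,L\,I^{-1/d}.$$
*The constant $C$ depends only on $s$ and $\kappa$. If $g=\sqrt{f_0}$, then $e_I(f_0)\le2CLI^{-1/d}$.*

The next theorem identifies the index.

**Theorem 2.2.** *Let $g=\sqrt{f_0}\in C^1(\Omega)$ and $s=s(g)\ge1$.*

*(a) There is $A_1>0$ such that $e_I(f_0)\ge A_1I^{-1/s}$ for all $I$, and*
$$\frac2{s(s+1)}\le r(f_0)\le\frac1s .$$

*(b) If $g\in\mathcal H^s$, there is $A_2$ such that $A_1I^{-1/s}\le e_I(f_0)\le A_2I^{-1/s}$ for all $I$. In particular, $r(f_0)=1/s$.*

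*(c) Conversely, let $s\ge1$ and $1\le\kappa\le(s+1)/2$. There is a density $f_0$ on $[0,1]^D$, bounded away from zero, with $g\in\mathcal H^\kappa$, $s(g)=s$ and*
$$e_I(f_0)=I^{-\kappa/D+o(1)}.$$
*Hence every value of $r$ allowed by (a) occurs, and (b) fails for every smoothness below $(s+1)/2$.*

The lower bounds in (a) and (c) also hold when cells may be cut at arbitrary points instead of midpoints.

### 2.3. Prior specification

Fix $\lambda>0$ and $0<\alpha\le1$. The prior $\Pi$ chooses a size $I\le n$ with probability proportional to $\exp(-\lambda I\log I)$. It then chooses a binary partition $\mathcal P$ of that size uniformly, and gives its cells Dirichlet$(\alpha,\dots,\alpha)$ masses. This is the prior of [10] without the truncation of the Dirichlet distribution, which is discussed in Remark 5.1. It does not involve $s$, $\kappa$ or $L$. We write $\#\mathcal P$ for the size of $\mathcal P$.

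### 2.4. Posterior concentration rate

We say that the posterior *concentrates on* the events $E_n$ if $\mathbb E_{f_0}\Pi(E_n\mid Y_1,\dots,Y_n)\to1$.

**Theorem 2.3.** *Write $g=\sqrt{f_0}$.*

*(a) Fix $a,s,\kappa,L$. There is $M$ such that the posterior concentrates on*
$$\rho(f,f_0)\le M(\log n/n)^{1/(d+2)},$$
*uniformly over $p\le n^a$ and over all $f_0$ with $g\in\mathcal H^\kappa(L)$ and $s(g)\le s$.*

*(b) Fix $f_0$ with $s=s(g)\ge1$ and $g\in\mathcal H^s$, and let $\epsilon_n=(\log n/n)^{1/(s+2)}$. There is $M$ such that the posterior concentrates on*
$$M^{-1}\epsilon_n\le\rho(f,f_0)\le M\epsilon_n,\qquad M^{-1}\epsilon_n^{-s}\le\#\mathcal P\le M\epsilon_n^{-s}.$$

*(c) For the densities of Theorem 2.2(c), the posterior concentrates on $\rho(f,f_0)=n^{-\kappa/(2\kappa+D)+o(1)}$.*

By Theorem 2.2(a), every density in the support of the prior is at distance at least $A_1n^{-1/s}$ from $f_0$. So for every $g\in C^1(\Omega)$ with sparsity $s\ge1$, the exponent of the posterior rate lies between $1/(D+2)$ and $1/s$. This answers the first question of [10] within $C^1$: **the exponent stays bounded away from zero as $p$ grows if and only if $s$ stays bounded.**

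The exact rate also determines the shape of the learned partition. Let $\Omega_s=\{x:|S(x)|=s\}$. Let $\nu_j(x)$ be the number of times that the cell containing $x$ has been bisected in coordinate $j$.

**Theorem 2.4.** *In the setting of Theorem 2.3(b), for every $\eta>0$ there is $B$ such that the posterior concentrates on partitions with the following property. For all $x\in\Omega_s$ outside a set of volume at most $\eta$,*
$$|\nu_j(x)-\log_2(1/\epsilon_n)|\le B\quad\text{for }j\in S(x),\qquad\sum_{j\notin S(x)}\nu_j(x)\le B.$$

### 2.5. Discussion

#### 2.5.1. Comparison to piecewise sparse classes

Let $b_1,b_2,\dots$ be smooth bumps with disjoint supports accumulating at $0$, whose heights decrease fast enough for their sum to be smooth. Take $g$ proportional to
$$1+x_2\sum_{k\text{ even}}b_k(x_1)+x_3\sum_{k\text{ odd}}b_k(x_1).$$
Every finite partition into boxes has a cell on which $g$ depends on all three variables. Nevertheless $s=2$, and so $r=1/2$.

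Theorem 2.1 is a uniform bound for arbitrary functions. It can therefore also be inserted in oracle inequalities for regression trees, such as those of [16].

#### 2.5.2. The assumptions of Liu and Wong

The analysis in [10] assumes the two-sided bound $A_1I^{-r}\le e_I\le A_2I^{-r}$. By Theorem 2.2(b), this holds for every nonuniform density with a $C^\infty$ square root, and $1/r$ is then an integer.

Mixed Hölder smoothness, mentioned in [10] as a source of examples, does not by itself give a good index. The density $1+p^{-1}\sum_j(x_j-\frac12)$ has bounded mixed derivatives of all orders, and its index is $1/p$.

#### 2.5.3. What remains open

For $1<\kappa<s$ we do not determine the worst index exactly. Our results place the supremum of $1/r$ over $\mathcal H^\kappa$, at sparsity $s$, between $\max(s,D/\kappa)$ and $d(s,\kappa)$. The ratio of these bounds is largest at $\kappa=(s+1)/2$, where it is at most $1+s^2/(8D)<5/4$. Likewise, the smoothness needed to force $r=1/s$ is located only between $(s+1)/2$ and $s$. We have not optimized the dependence of the constants on $s$.

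## 3. Upper bound of the approximation error

In this section $g\in\mathcal H^\kappa(L)$ and $s(g)\le s$. By scaling, we take $L=1$. The letter $C$ denotes constants depending only on $s$ and $\kappa$.

A *box* is a product of closed nondegenerate intervals. For a set $F$ of coordinates, $x_F$ and $R_F$ denote projections, and open subsets of a box are understood in the relative sense. For a box $R\subset\Omega$, let
$$\mathcal K(R)=\{F:F\subset S(x)\text{ for some }x\in R\}.$$
The members of $\mathcal K(R)$ that are maximal under inclusion are the *facets* of $R$. They have at most $s$ elements.

### 3.1. Functions with sparse gradients

The three lemmas of this subsection use only the continuity of the gradient.

**Lemma 3.1.** *Let $F$ be a facet of $R$. The set $W=\{x\in R:S(x)=F\}$ has the form $U\times R_{F^c}$, with $U$ nonempty and open in $R_F$. On $W$, the function $g$ depends only on $x_F$.*

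*Proof.* By maximality, $W=\{x\in R:F\subset S(x)\}$, which is open. The partial derivatives outside $F$ vanish on $W$. Hence, near each point of $W$, both $g$ and $\nabla g$ are functions of $x_F$ alone. For $x\in W$, the set $\{z\in R_{F^c}:\nabla g(x_F,z)=\nabla g(x)\}$ is therefore open. It is also closed and nonempty, so it is all of $R_{F^c}$. ∎

We call $W$ the *slab* of $F$.

**Lemma 3.2.** *For every $x\in\Omega$ there is a set $\Gamma(x)$ of at most $D$ coordinates such that $g(y)=g(x)$ whenever $y$ agrees with $x$ on $\Gamma(x)$.*

*Proof.* We use induction on $s$. The case $s=0$ is trivial, and we may assume $s(g)=s\ge1$. Choose a facet $F$ of $\Omega$ with $s$ elements.

The function $g(x_F,\cdot)$ has sparsity at most $s-1$. Otherwise $\Omega$ would have a facet $F'$ disjoint from $F$. By Lemma 3.1 the two slabs would intersect, and at a common point the active set would equal both $F$ and $F'$.

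Now take the union of $F$ and the set that the induction hypothesis gives for $g(x_F,\cdot)$. It has at most $s+(s-1)s/2=D$ elements. ∎

Let $T$ be a nonempty set of coordinates, and let $v,w\in R_T$. The corresponding *mixed difference* is
$$\Delta_Tg=\sum_{E\subset T}(-1)^{|E|}g(v_E,w_{T\setminus E},\cdot),$$
which is a function on $R_{T^c}$. Let $\omega_T(R)$ be the maximum of $|\Delta_Tg|$ over all $v,w$ and all points of $R_{T^c}$. Write $\omega_j$ for $\omega_{\{j\}}$.

If $x,y\in R$, changing the coordinates in $\Gamma(x)$ one at a time from those of $y$ to those of $x$ gives
$$|g(x)-g(y)|\le D\max\{\omega_j(R):x_j\ne y_j\}.\tag{3.1}$$

**Lemma 3.3.** *If $T\notin\mathcal K(R)$, then $\omega_T(R)=0$.*

*Proof.* Fix the coordinates outside $T$. We must show that if $G$ is a $C^1$ function on a $t$-dimensional box and $\partial_1G\cdots\partial_tG\equiv0$, then the alternating sum of $G$ over the vertices of every sub-box is zero. We use induction on $t$. The case $t=1$ is clear.

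Call a function *balanced* on a box if its values at the even vertices and at the odd vertices form the same multiset. Write the variables as $(v,y)$ with $v\in\mathbb R$, and let $H=\partial_vG$. Fix $v_0$.

Suppose first that $H(v_0,y_0)\ne0$. Choose a box neighborhood $V\times U$ of $(v_0,y_0)$ on which $H\ne0$, and let $U'\subset U$ be a box. For $v\in V$ and any polynomial $\phi$, the product of the partial derivatives of $\phi(G(v,\cdot))$ vanishes on $U$. By induction, its alternating sum over $U'$ is zero. Since $\phi$ is arbitrary, $G(v,\cdot)$ is balanced on $U'$.

For each bijection $\pi$ from the even to the odd vertices of $U'$, let
$$V_\pi=\{v\in V:G(v,y)=G(v,\pi y)\text{ for all even vertices }y\}.$$
These finitely many closed sets cover $V$, so the union of their interiors is dense. Thus $v_0$ is in the closure of the interior of some $V_\pi$. Differentiating on that interior and using continuity, we get $H(v_0,y)=H(v_0,\pi y)$. So $H(v_0,\cdot)$ is balanced on $U'$.

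Now let $\psi_\eta(z)=\operatorname{sign}(z)(|z|-\eta)_+$ with $\eta>0$. The alternating sums of $\psi_\eta(H(v_0,\cdot))$ vanish on all small boxes near any given point $y_0$. If $H(v_0,y_0)\ne0$, this is what we just proved. If $H(v_0,y_0)=0$, the function vanishes near $y_0$.

Alternating sums are additive under subdivision, so by compactness they vanish on every box. Let $\eta\to0$ and integrate over $v_0$. ∎

### 3.2. Choosing the coordinates to cut

The next lemma tells the construction where to cut. Its hypotheses concern a single scale $\delta$. Its conclusions concern all facets, including those created by much finer features.

**Lemma 3.4.** *There are constants $M_1\le M_2$, depending only on $s$ and $\kappa$, with the following properties. Let $Q$ be a set of at most $D$ coordinates in which the sides of $R$ have length at most $\delta$.*

*(i) If $\omega_l(R)>M_1\delta^\kappa$ for some $l\notin Q$, then there is a nonempty $T\in\mathcal K(R)$ that is disjoint from $Q$ and meets every facet of $R$.*

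*(ii) If $\omega_l(R)\le M_1\delta^\kappa$ for all $l\notin Q$, and $\omega_j(R)>M_2\delta^\kappa$ for some $j\in Q$, then $j$ belongs to every facet of $R$.*

*Proof.* (i) Let $\beta=2^{s+1}D$. Among the nonempty sets disjoint from $Q$, choose $T$ to maximize $\beta^{|T|}\omega_T(R)$. Then $\omega_T>0$, so $T\in\mathcal K(R)$ by Lemma 3.3, and $|T|\le s$. By maximality,
$$\omega_T\ge\beta^{-s}\omega_l,\qquad\omega_{T\cup\{i\}}\le\omega_T/\beta\quad\text{for }i\notin Q\cup T.$$
Choose a mixed difference $h(u,y)=\Delta_Tg$ and a point with $|h(u^*,y^*)|=\omega_T$. Here $u\in R_Q$, and $y$ collects the coordinates outside $Q\cup T$.

Fix any $y$. The number $h(u^*,y)$ is a signed sum of values of $g$ at no more than $2^s$ points. Consider the coordinates outside $Q\cup T$ that lie in the set $\Gamma$ of one of these points. There are at most $2^sD$ of them. Starting from $y^*$, change them one at a time to their values in $y$. Each change alters $h$ by at most $\omega_T/\beta$, and by Lemma 3.2 the final value is $h(u^*,y)$. Therefore
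$$|h(u^*,y)|\ge\omega_T/2\qquad\text{for every }y.\tag{3.2}$$

Suppose that some facet is disjoint from $T$. On its slab, $g$ does not depend on $x_T$. So there is a $y$ for which $h(\cdot,y)$ vanishes on a nonempty open subset of $R_Q$. The Taylor polynomial of $h(\cdot,y)$ at an interior point of this subset is zero. Taylor's formula, in at most $D$ variables, gives $|h(u^*,y)|\le C\delta^\kappa$. (If $Q$ is empty, then simply $h(y)=0$.) This contradicts (3.2) when $M_1\ge2\beta^sC$.

(ii) Suppose that some facet omits $j$. Write points as $(u,y)\in R_Q\times R_{Q^c}$. Since $\partial_jg$ vanishes on the slab of that facet, there is a $y_0$ for which $\partial_jg(\cdot,y_0)$ vanishes on a nonempty open subset of $R_Q$. Hence
$$|\partial_jg(u,y_0)|\le C\delta^{\kappa-1}\qquad\text{for all }u\in R_Q.$$
For $\kappa>1$ this is Taylor's formula, and for $\kappa=1$ it is the assumed bound on $\partial_jg$.

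By (3.1), $|g(u,y)-g(u,y_0)|\le DM_1\delta^\kappa$ for all $u$ and $y$. Therefore $\omega_j(R)\le(C+2DM_1)\delta^\kappa$. Taking $M_2=C+2DM_1$ gives a contradiction. ∎

### 3.3. Proof of Theorem 2.1

**The construction.** Fix an integer $K\ge0$. We grow a binary partition in stages $k=0,\dots,K$, and put $\delta_k=2^{-k}$.

Each cell $R$ carries a list of disjoint nonempty sets of coordinates $B_1,\dots,B_m$, called *blocks*, which its subcells inherit. Each block is *open* or *closed*, and closed blocks are singletons. Let $Q$ be the union of the blocks. We start from $\Omega$ with the empty list.

At the beginning of stage $k$, bisect every cell until its sides in $Q$ have length $\delta_k$. Then, in every cell $R$, apply the following moves for as long as one of them is available.

1. *Create a block.* If $\omega_l(R)>M_1\delta_k^\kappa$ for some $l\notin Q$, append the set $T$ of Lemma 3.4(i) as an open block. Bisect until the sides in $T$ have length $\delta_k$, and continue in each subcell.
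2. *Close a block.* If move 1 is not available, and $\omega_j(R)>M_2\delta_k^\kappa$ for some $j$ in an open block $B_i$, replace $B_i$ by $\{j\}$ and declare it closed. The other coordinates of $B_i$ leave $Q$.

After stage $K$ there is a final step. If the block $\{j\}$ was closed at stage $k$, bisect in coordinate $j$ until the side has length at most $2^{-k-\kappa(K-k)}$.

**The invariant.** We claim that at all times
$$\Phi(F):=|F|+\#\{i:F\cap B_i=\emptyset\}\le s\qquad\text{for every }F\in\mathcal K(R).\tag{3.3}$$
This holds initially, and passing to a subcell only shrinks $\mathcal K(R)$.

Since the blocks are disjoint, adding an element to $F$ cannot decrease $\Phi(F)$. It is therefore enough to check (3.3) on facets. Move 1 leaves $\Phi$ unchanged on the facets of $R$, because $T$ meets all of them. Move 2 also leaves it unchanged, because by Lemma 3.4(ii) all facets contain $j$. This proves the claim.

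When the $i$th block $T$ is created, it belongs to $\mathcal K(R)$ and misses the $i-1$ existing blocks. By (3.3),
$$|B_i|\le s-i+1.\tag{3.4}$$
So at most $s$ blocks are created along any branch, and each is closed at most once. In particular, every stage terminates. Also $|Q|\le D$ at all times, as Lemma 3.4 requires.

**The oscillation.** At the end of stage $k$, every side of every cell $R$ has length at least $\delta_k$. Neither move is available, so
$$\omega_j(R)\le M_2\delta_k^\kappa\qquad\text{for every }j\text{ not in a closed block}.\tag{3.5}$$

We claim that if $\{j\}$ is closed at stage $k$, then on the cell where this happens
$$|\partial_jg|\le C\delta_k^{\kappa-1}.\tag{3.6}$$
This is immediate if $k=0$ or $\kappa=1$. Otherwise, apply (3.5) to the ancestor $R'$ of the cell at the end of stage $k-1$. Each $x\in R'$ lies on a segment of length $\delta_{k-1}$ in direction $j$ inside $R'$. On this segment, $g$ is within $\delta_{k-1}^\kappa$ of its Taylor polynomial of degree $\ell$ at $x$. The polynomial therefore has oscillation at most $(M_2+2)\delta_{k-1}^\kappa$. Markov's inequality for polynomials bounds its derivative at $x$, which is $\partial_jg(x)$, and gives (3.6).

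After the final step, a coordinate closed at stage $k$ thus satisfies
$$\omega_j\le C\,2^{-k(\kappa-1)}\,2^{-k-\kappa(K-k)}=C2^{-\kappa K}.$$
All other coordinates satisfy such a bound by (3.5). By (3.1), the oscillation of $g$ on every final cell is at most $C2^{-\kappa K}$.

**The size.** Follow one branch of the tree, and charge each bisection to the block that contains its coordinate at that time. Let $k_i$ be the stage at which $B_i$ is closed, with $k_i=K$ if it stays open.

While $B_i$ is open, it is charged at most $(s-i+1)k_i$ bisections, by (3.4). When it is closed, its remaining coordinate has side $2^{-k_i}$, so it is charged at most $\kappa(K-k_i)+1$ more. The length of the branch is therefore at most
$$\sum_{i=1}^m\big[(s-i+1)k_i+\kappa(K-k_i)+1\big]\le K\sum_{j=1}^s\max(j,\kappa)+s=\kappa dK+s.$$
So the partition has at most $2^{\kappa dK+s}$ cells.

For $I\ge2^s$, take the largest $K$ with $2^{\kappa dK+s}\le I$, and refine arbitrarily to size $I$. Then $2^{-\kappa K}\le CI^{-1/d}$. For $I<2^s$, any partition will do, because $\|\nabla g\|_1\le s$ bounds the oscillation of $g$ on $\Omega$ by $s$.

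**The Hellinger error.** Let $g=\sqrt{f_0}$ have oscillation at most $\epsilon$ on the cells of a partition. Let $u$ be the step function equal to the supremum of $g$ on each cell, and put $f^*=u^2/\|u\|_2^2$. Since $g\le u\le g+\epsilon$, we have $1\le\|u\|_2\le1+\epsilon$. Hence
$$\rho(f^*,f_0)\le2\epsilon,\qquad f_0\le(1+\epsilon)^2f^*.\tag{3.7}$$
This completes the proof. ∎

## 4. Lower bounds of the approximation error

### 4.1. Proof of Theorem 2.2(a) and (b)

The argument is elementary and similar in spirit to that of [13]. Suppose that $|\partial_jg|\ge c$ on a box $A$ whose $j$th side has length $t$. Along each segment in direction $j$ we have $|g(x)-g(y)|\ge c|x_j-y_j|$, so the variance of $g$ on the segment is at least $c^2t^2/12$. Thus, for every constant $b$,
$$\int_A(g-b)^2\ge\frac{c^2t^2}{12}|A|.\tag{4.1}$$

Choose a box $U$ on which $s$ of the partial derivatives are at least $c>0$ in absolute value. For any box $A$, one of the corresponding $s$ sides of $A\cap U$ has length at least $|A\cap U|^{1/s}$. If $f$ is constant on the cells $A$ of a partition into $I$ boxes, then (4.1) and convexity give
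$$\rho^2(f,f_0)\ge\frac{c^2}{12}\sum_A|A\cap U|^{1+2/s}\ge\frac{c^2}{12}|U|^{1+2/s}I^{-2/s}.$$
This is the lower bound. The upper bounds are Theorem 2.1 with $\kappa=1$ and with $\kappa=s$. ∎

### 4.2. A function that forces cuts in $D$ coordinates

Arrange $D$ coordinates in $s$ columns, where column $i$ has $s-i+1$ entries. A *pointer* is a choice of one entry in each column. Our alphabet consists of the symbols $0$ and $1$, all pointers, and enough unused symbols to make its size $q$ a power of two.

A *pattern* is specified by a column $i$, an entry $e$ of that column, and a pointer $\pi$. It prescribes

- the symbol $\pi$ at $e$;
- the symbol $1$ at the other entries of column $i$;
- the symbol $0$ at the entry chosen by $\pi$ in each column before $i$.

Each pattern prescribes exactly $s$ entries. Two distinct patterns always prescribe different symbols at some entry. If they have the same column, they conflict inside it. Otherwise, the pattern of the later column puts a $0$ in the earlier column, where the other pattern allows none.

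Now suppose that the entries are read one at a time, in any adaptive order. Consider the following rule.

> Answer $0$ if the entry is the last unread one in its column, and answer $1$ otherwise.

After $D-1$ answers, one entry $e$ remains. The other entries of its column equal $1$, and every other column contains a $0$. If $e$ receives the symbol $0$, then no pattern is matched, since no pointer is present. If $e$ receives a pointer to those zeros, then a pattern is matched.

Divide $[0,1]$ into $q$ equal intervals, labeled by the symbols. For each symbol $\sigma$, choose a smooth function $\varphi_\sigma$ with values in $[0,1]$. It is supported in the interior of the interval labeled $\sigma$, and it equals $1$ on the middle half of that interval. Extend it with period $1$. Define
$$h(z)=\sum_\tau\prod_{j\in\tau}\varphi_{\tau_j}(z_j),\qquad z\in\mathbb R^D.$$
Here $\tau$ runs over the patterns, $j$ runs over the entries that $\tau$ prescribes, and $\tau_j$ is the prescribed symbol. The summands have disjoint supports, so $h$ has sparsity $s$.

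**Lemma 4.1.** *There is $c_s>0$ with the following property. Let $m$ be a positive integer, and split $[0,m]^D$ recursively by axis-parallel cuts, at arbitrary points, into $I\le c_sm^D$ cells. If $u$ is constant on the cells and $X$ is uniform on $[0,m]^D$, then $\mathbb E(h(X)-u(X))^2\ge c_s$.*

*Proof.* Condition on the unit cube of the integer grid that contains $X$, and let $Z$ be the fractional part of $X$. Call a cut *informative* if it passes through the interior of this cube. The outcome of every other cut is already determined.

Follow the path of $X$ from the root, revealing $Z_j$ at the first informative cut in coordinate $j$. If the path asks for a $D$th coordinate, stop without revealing it, and call this event $E_1$. If the path reaches a cell first, reveal further coordinates in a fixed order until $D-1$ are known.

Let $E_2$ be the event that each revealed value lies in the middle half of the interval labeled by the answer of the rule above. Each newly revealed value is uniform given the past, so $\mathbb P(E_2)=(2q)^{-(D-1)}$.

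On $E_1$, the path of $X$ has an informative cut in every coordinate. The cell containing $X$ then has a vertex in the interior of the unit cube containing $X$. At most $2^DI$ unit cubes have such a vertex, so $\mathbb P(E_1)\le2^DI/m^D$. For small $c_s$, this is at most $\mathbb P(E_2)/2$.

The event $E_2\setminus E_1$ is determined by the cube and the revealed values. On this event, so is $u(X)$, while the last coordinate of $Z$ is still uniform. By the property of the rule, $h(X)$ takes each of the values $0$ and $1$ with conditional probability at least $1/(2q)$. The conditional mean squared error is therefore at least $1/(4q)$. Hence $\mathbb E(h(X)-u(X))^2\ge\mathbb P(E_2)/(8q)$. ∎

### 4.3. Proof of Theorem 2.2(c)

For $k\ge10$, choose dyadic intervals $J_k\subset[0,1]$ with disjoint interiors and $1/(4k^2)<|J_k|\le1/(2k^2)$. They can be placed consecutively, starting at $0$. Each $J_k$ is a union of dyadic intervals of length $2^{-k}$. Put
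$$G(x)=1+\sum_{k\ge10}\sum_\tau\frac{2^{-\kappa k}}k\prod_{j\in\tau}\mathbf 1_{J_k}(x_j)\,\varphi_{\tau_j}(2^kx_j),\qquad g=\frac G{\|G\|_2},\qquad f_0=g^2.$$

**Regularity.** Each summand is smooth. Summands with the same $k$ have disjoint supports. So do summands with different $k$, because any two patterns, equal or not, prescribe a common entry.

The derivatives of order $t\le\kappa$ of a summand are $O(k^{-1}2^{(t-\kappa)k})$. So the series may be differentiated term by term up to these orders, and $s(g)=s$. The Hölder constants of the summands are bounded, and adding functions with disjoint supports at most doubles such a bound. Thus $g\in\mathcal H^\kappa$.

**Lower bound.** On the cube $J_k^D$ we have $G(x)=1+k^{-1}2^{-\kappa k}h(2^kx)$. Let $m=2^k|J_k|$, and take the least $k$ with $I\le c_sm^D$. Then $2^k=I^{1/D+o(1)}$. A recursive partition of $\Omega$ induces one of $J_k^D$ with no more cells. Lemma 4.1 gives
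$$e_I(f_0)\ge\frac{\sqrt{c_s}\,|J_k|^{D/2}\,2^{-\kappa k}}{k\,\|G\|_2}=I^{-\kappa/D+o(1)}.$$

**Upper bound.** Fix $K\ge10$. For $k=10,\dots,K$ in turn, bisect every remaining cell until all its sides equal $2^{-k}/q$. Then set aside each cell on which some summand of scale $k$ is not identically zero. All other summands vanish on such a cell. Bisect it $\lceil\kappa(K-k)\rceil$ more times in each of the $s$ coordinates of that summand.

The oscillation of $g$ on every resulting cell is at most $C2^{-\kappa K}$. This includes the cells that were never set aside, since only scales above $K$ contribute there. Because $s\kappa\le D$, the number of cells is at most
$$C\sum_{k\le K}2^{Dk+s\kappa(K-k)}\le CK2^{DK}.\tag{4.2}$$
By (3.7), $e_I(f_0)\le I^{-\kappa/D+o(1)}$. ∎

## 5. Proofs of Theorems 2.3 and 2.4

We pass from approximation to the posterior by the standard method of [3, 12], keeping track of $p$. We use two facts from [3], namely Lemma 8.1 and Theorem 7.1 there.

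- **(F1)** Suppose that the set of $f$ with $\mathbb E_{f_0}\log(f_0/f)\le\xi^2$ and $\mathbb E_{f_0}\log^2(f_0/f)\le\xi^2$ has prior mass at least $e^{-n\xi^2}$. Then $\int\prod_i(f/f_0)(Y_i)\,d\Pi(f)\ge e^{-3n\xi^2}$ with probability at least $1-1/(n\xi^2)$.
- **(F2)** There is a universal $c_0>0$ with the following property. Suppose that $n\zeta^2\to\infty$ and that a set of densities is covered by $e^{c_0n\zeta^2}$ Hellinger balls of radius $\zeta/4$. Then there are tests of $f_0$ whose type I error tends to zero and whose type II error is at most $e^{-c_0n\zeta^2}$ at every $f$ in the set with $\rho(f,f_0)>\zeta$.

**Lemma 5.1.** *Fix $a,\gamma>0$, and let $p\le n^a$ and $f_0$ depend on $n$. Suppose that $\sqrt{f_0}$ has oscillation at most $\epsilon$ on the cells of a binary partition of size $I$, where $\epsilon$ and $I$ depend on $n$ and*
$$\epsilon\to0,\qquad I\ge n^\gamma,\qquad I\log n\le n\epsilon^2.$$
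*Then, for some $M=M(a,\gamma,\lambda,\alpha)$, the posterior concentrates on*
$$\rho(f,f_0)\le M\epsilon,\qquad\#\mathcal P\le Mn\epsilon^2/\log n.$$

*Proof.* Constants in this proof depend only on $a,\gamma,\lambda,\alpha$, and $n$ is large. Note that $I\le n$ and $\epsilon\ge n^{-1/2}$. The given partition has prior probability at least $e^{-CI\log n}$.

Let $w_A$ be the masses that the density $f^*$ of (3.7) gives to its cells. Consider the event that the Dirichlet masses satisfy $\theta_A\ge(1-\epsilon^2)w_A$ for all $A$. This event is a copy of the simplex scaled by $\epsilon^2$. Since $\alpha\le1$, its probability is at least
$$\frac{\Gamma(\alpha I)}{\Gamma(\alpha)^I}\,\frac{\epsilon^{2(I-1)}}{(I-1)!}\ge e^{-CI\log n},$$
where $\Gamma$ is now the gamma function.

On this event $f\ge(1-\epsilon^2)f^*$, so $\rho^2(f,f^*)\le2\epsilon^2$. By (3.7), $\rho(f,f_0)\le4\epsilon$ and $f_0\le2f$. For $x\ge1/2$, both $x-1-\log x$ and $\log^2x$ are at most $C(\sqrt x-1)^2$. Taking $x=f/f_0$ shows that both moments in (F1) are at most $C\epsilon^2$. Thus (F1) applies with $\xi=C\epsilon$.

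Let $N=\lfloor M'n\epsilon^2/\log n\rfloor$ with $M'\ge1$, so that $N\ge I\ge n^\gamma$. For $M'$ large enough,
$$\Pi(\#\mathcal P>N)\le Ce^{-\lambda N\log N}\le e^{-5n\xi^2}.$$

On a fixed partition of size $N$, the square roots of densities lie on a Euclidean unit sphere in $\mathbb R^N$. So $\Theta_N$ is covered by $(4p)^N(3/\epsilon)^N\le e^{Cn\epsilon^2}$ balls of radius $\epsilon$. For large $M$, (F2) with $\zeta=M\epsilon$ gives tests with type II error at most $e^{-5n\xi^2}$ on $\{f\in\Theta_N:\rho(f,f_0)>M\epsilon\}$.

By (F1) and Fubini's theorem, the expected posterior probability that $\#\mathcal P>N$ or $\rho(f,f_0)>M\epsilon$ is at most $o(1)+2e^{-2n\xi^2}$. ∎

*Proof of Theorem 2.3.* (a) Take $I=\lceil(n/\log n)^{d/(d+2)}\rceil$, and let $\epsilon$ be a large multiple of $(\log n/n)^{1/(d+2)}$. Theorem 2.1 verifies the hypothesis of Lemma 5.1. The conclusion is uniform because the lemma allows arbitrary sequences of $p$ and $f_0$.

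(b) Now $d=s$ and $n\epsilon_n^2/\log n=\epsilon_n^{-s}$, so the same application of Lemma 5.1 gives both upper bounds. By Theorem 2.2(a), we always have $\rho(f,f_0)\ge A_1(\#\mathcal P)^{-1/s}$. The upper bound on $\#\mathcal P$ therefore gives the lower bound on $\rho$, and the upper bound on $\rho$ gives the lower bound on $\#\mathcal P$.

(c) Use the partition counted in (4.2), with $2^{(2\kappa+D)K}$ of order $n$, and refine it to size $\lceil CK2^{DK}\rceil$. Lemma 5.1 applies with $\epsilon=n^{-\kappa/(2\kappa+D)+o(1)}$. It gives the upper bound on $\rho$, and also $\#\mathcal P\le n^{D/(2\kappa+D)+o(1)}$. The lower bound on $\rho$ then follows from Theorem 2.2(c). ∎

**Remark 5.1.** In [10], the Dirichlet masses are conditioned to exceed a level $\tau_I$. Parts (a) and (b) remain true if $\tau_I=o(I^{-1-2/d})$, which follows from the condition imposed there with $r=1/d$. In the proof of Lemma 5.1, one uses the event $\theta_A\ge(1-2\epsilon^2)w_A+\epsilon^2/I$ instead.

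*Proof of Theorem 2.4.* By Theorem 2.3(b), it is enough to consider a partition with at most $M\epsilon_n^{-s}$ cells that carries a density $f$ with $\rho(f,f_0)\le M\epsilon_n$.

The set $\Omega_s$ is open, and $S(x)$ is locally constant on it. We can therefore choose boxes $U_1,\dots,U_N$ that cover $\Omega_s$ up to volume $\eta/3$, together with $c,\delta>0$, as follows. The box $U_i'$ obtained by extending $U_i$ by $\delta$ in every direction lies in $\Omega_s$. On $U_i'$, the active set is a constant set $S_i$, and $|\partial_jg|\ge c$ for $j\in S_i$.

Fix $t>1$, and let $n$ be so large that $t\epsilon_n\le\delta$. Suppose that a cell $A$ meets $U_i$ and has a side longer than $t\epsilon_n$ in a coordinate of $S_i$. Then the corresponding side of $A\cap U_i'$ has length at least $t\epsilon_n$. By (4.1), such cells cover a volume of at most $12M^2/(ct)^2$ in $U_i$. Also, the cells of volume less than $\epsilon_n^s/t$ cover a total volume of at most $M/t$.

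Choose $t$ so that $12NM^2/(ct)^2\le\eta/3$ and $M/t\le\eta/3$. Then every $x\in\Omega_s$ outside a set of volume at most $\eta$ satisfies
$$\nu_j(x)\ge\log_2\frac1{\epsilon_n}-\log_2t\quad\text{for }j\in S(x),\qquad\sum_{j=1}^p\nu_j(x)\le s\log_2\frac1{\epsilon_n}+\log_2t.$$
These inequalities give the claim with $B=(s+1)\log_2t$. ∎
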